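\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\err}{\mathrm{err}}

\title{A Short Proof for Constrained 2-Means Through Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng and Fu showed that $O(dn+d(1/\epsilon)^{O(1/\epsilon)}\log n)$ time suffices to list pairs of centers, one of which induces a $(1+\epsilon)$-approximation for constrained 2-means. We give a short, self-contained proof of their theorem. The algorithm samples points by their squared distance to one random input point, inverts them in the unit sphere around that point, and inverts their subset sums back. The analysis is a variance computation followed by Markov's inequality. It also gives the better time bound $O(dn+d\,2^{O(1/\epsilon)})$, with a list of $2^{O(1/\epsilon)}$ pairs.
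\end{abstract}

\section{Introduction}

In the $k$-means problem, $n$ points of $\R^d$ are to be divided into $k$ clusters so that the total squared distance from the points to their cluster centroids is as small as possible. Two clusters already make the problem NP-hard~\cite{ADHP}. Inaba, Katoh, and Imai~\cite{IKI} observed that the centroid of a cluster can be replaced by the average of $O(1/\epsilon)$ uniform samples from it. Kumar, Sabharwal, and Sen~\cite{KSS} built on this to obtain a $(1+\epsilon)$-approximation in $O(2^{(k/\epsilon)^{O(1)}}nd)$ time. Feldman, Monemizadeh, and Sohler~\cite{FMS} reduced the time to $O(knd+d\cdot\mathrm{poly}(k/\epsilon)+2^{\tilde O(k/\epsilon)})$.

When the clusters must obey side conditions, such as bounds on their sizes, a point need not belong to its nearest center. Ding and Xu~\cite{DX} treated all such conditions in one framework.

\begin{definition}[Constrained $k$-means]
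The input is a set $P$ of $n$ points in $\R^d$, together with constraints that declare some partitions $(Q_1,\dots,Q_k)$ of $P$ into nonempty clusters to be feasible. The goal is a feasible partition of least cost $\sum_i\sum_{p\in Q_i}\|p-c(Q_i)\|^2$, where $c(Q_i)$ is the centroid of $Q_i$. A partition \emph{induced} by centers $(c_1,\dots,c_k)$ is a feasible partition that minimizes $\sum_i\sum_{p\in Q_i}\|p-c_i\|^2$.
\end{definition}

An algorithm in this framework outputs a list of tuples of centers, one of which should induce a $(1+\epsilon)$-approximation. Computing induced partitions depends on the constraints, and is not counted in the time bounds, here or in~\cite{FF}. The list of Ding and Xu has size $2^{\mathrm{poly}(k/\epsilon)}(\log n)^{O(k)}$. Bhattacharya, Jaiswal, and Kumar~\cite{BJK} found a list of size $2^{\tilde O(k/\epsilon)}$ in $O(nd\,2^{\tilde O(k/\epsilon)})$ time.

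For $k=2$, Feng and Fu~\cite[Theorem 28 and Corollary 29]{FF} obtained the time bound $O(dn+d(1/\epsilon)^{O(1/\epsilon)}\log n)$. They handle balanced and unbalanced clusters separately, and look for the smaller cluster in $O(\log n)$ rounds of peeling. The simplest other route that we know is the later algorithm of Goyal, Jaiswal, and Kumar~\cite[Theorem 1]{GJK}; see also~\cite{BGJK}. It starts from a constant-factor approximation such as that of~\cite{ADK} and reads the input only to draw samples, so it too can be run within this bound. The analyses in~\cite{BJK,FF,GJK} all split a cluster into near and far points, replace the near points by copies of known centers, and extract a uniform sample of the modified cluster. They must then control how the modification changes the centroid and the cost.

This paper proves the theorem of Feng and Fu without any of these steps. It needs no approximation algorithm as a subroutine, no Chernoff bound, and no comparison of cluster sizes. The running time improves to $O(dn+d\,2^{O(1/\epsilon)})$. The separate results of~\cite{FF} on general $k$ and on NP-hardness are not treated here.

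Several of our tools are known. Trying all subsets of a uniform sample goes back to~\cite{IKI}. Sampling by squared distance to a center comes from~\cite{ORSS,AV}, and the factor $2$ lost by a uniformly random center appears in~\cite{AV}. Dividing a sample by its squared length to remove the bias is the device of Frieze, Kannan, and Vempala~\cite{FKV}, and inverse-probability weights are standard for coresets~\cite{FMS}. Jaiswal and Kumar~\cite{JK} showed that length-squared sampling gives relative error for the related problem of rank-one approximation. The step that we have not seen elsewhere is the second inversion in Lemma~\ref{second-lemma}, which recovers a centroid without knowledge of the cluster size.

Section~\ref{prelim-sect} fixes notation and proves two elementary facts. Section~\ref{overview-sect} explains the idea. Section~\ref{alg-sect} contains the algorithm and the proof of the theorem.

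\section{Preliminaries}\label{prelim-sect}

An arithmetic operation, a comparison, and a uniform random draw from $[0,1)$ each take unit time. Repeated input points are allowed and count as different elements.

\begin{definition}
Let $S$ and $C$ be finite nonempty sets of points in $\R^d$, and let $z\in\R^d$.
\begin{itemize}
\item Write $f_2(z,S)=\sum_{p\in S}\|p-z\|^2$ and $\Delta(S)=f_2(c(S),S)$.
\item Write $\err(C,S)=\min_{z\in C}|S|\,\|z-c(S)\|^2$.
\item The \emph{inversion} of $z\neq0$ is $z^*=z/\|z\|^2$, and we set $0^*=0$. Thus $(\lambda z)^*=z^*/\lambda$ for $\lambda>0$.
\end{itemize}
\end{definition}

\begin{lemma}\label{variance-lemma}
Let $X_1,\dots,X_s$ be independent, identically distributed random vectors with mean $\mu$ and variance $\sigma^2=\E\|X_1-\mu\|^2=\E\|X_1\|^2-\|\mu\|^2$. For every $z\in\R^d$,
\begin{equation}
\E\|X_1+\dots+X_s-z\|^2=s\sigma^2+\|s\mu-z\|^2.\label{variance-eqn}
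\end{equation}
In particular, if $\bar x$ is the average of $s$ independent uniform samples from $S$, then
\begin{align}
f_2(z,S)&=\Delta(S)+|S|\,\|z-c(S)\|^2,\label{centroid-eqn}\\
|S|\,\E\|\bar x-c(S)\|^2&=\Delta(S)/s.\label{uniform-eqn}
\end{align}
\end{lemma}

\begin{proof}
Expand the squared norm of $\sum_i(X_i-\mu)+(s\mu-z)$. All cross terms have mean zero, which gives~\eqref{variance-eqn}. A uniform sample from $S$ has $\mu=c(S)$ and $\sigma^2=\Delta(S)/|S|$. So \eqref{centroid-eqn} is the case $s=1$, and \eqref{uniform-eqn} is the case $z=s\mu$.
\end{proof}

The second fact rests on the classical formula for distances under inversion.

\begin{lemma}\label{inversion-lemma}
Let $m,v\in\R^d$ with $\|m\|=1$. Then one of the points $0$ and $v^*$ is within distance $2\|v-m\|$ of $m$.
\end{lemma}

\begin{proof}
If $\|v\|\le\frac12$, then $2\|v-m\|\ge1=\|0-m\|$. Otherwise,
\[
\|v^*-m\|^2=\frac{1-2\langle v,m\rangle+\|v\|^2}{\|v\|^2}=\frac{\|v-m\|^2}{\|v\|^2}\le4\|v-m\|^2.\qedhere
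\]
\end{proof}

\section{Overview of Our Method}\label{overview-sect}

Put the origin at a random input point. Let $A$ be the optimal cluster that contains this point, and let $B$ be the other one. Uniform samples find a center for $A$. They may miss $B$, which can be very small.

To find $m=c(B)$, draw $M$ points, choosing $p$ with probability $\|p\|^2/F$, where $F=f_2(0,P)$. Guess which samples lie in $B$, and let $V$ be the sum of their inversions. Inversion cancels the bias of the sampling exactly:
\[
\E V=\frac{M|B|}{F}\,m=M\theta\, m^*,\qquad\text{where }\ \theta=\frac{|B|\,\|m\|^2}{F}\in[0,1].
\]
To recover $m$ from the first expression we would have to guess $|B|$, and very accurately when $B$ is tight and far away. The second expression suggests $m\approx M\theta\,V^*$ instead. Now the unknown factor lies between $0$ and $M$, and it turns out that rounding it up to an integer is accurate enough.

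\section{Approximation Algorithm for Constrained 2-means}\label{alg-sect}

\subsection{Setting Parameters}

Let $\epsilon\in(0,1)$. The only parameter is the sample size $M=\lceil51/\epsilon\rceil$. For the analysis, fix an optimal feasible partition $(P_1,P_2)$, and put $\OPT=\Delta(P_1)+\Delta(P_2)$. We assume that the input points do not all coincide, since otherwise their common location serves as both centers.

\subsection{Algorithm Description}

\noindent{\bf Algorithm} Invert-2-Means$(P,\epsilon)$

\noindent Input: a set $P$ of $n$ points in $\R^d$, and $\epsilon\in(0,1)$.

\noindent Output: a list $U$ of pairs of centers.

\begin{enumerate}
\item Draw $x_1,\dots,x_M$ from $P$ uniformly and independently.
\item Move the origin to $x_1$, and let $F=\sum_{p\in P}\|p\|^2$.
\item Draw $y_1,\dots,y_M$ from $P$ independently, choosing $p$ with probability $\|p\|^2/F$.
\item With $I$ ranging over the subsets of $\{1,\dots,M\}$, let
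\[
C_a=\Big\{\frac1{|I|}\sum_{i\in I}x_i:\ I\ne\emptyset\Big\},\qquad
C_b=\Big\{j\Big(\sum_{i\in I}y_i^*\Big)^{*}:\ I\text{ arbitrary},\ j=1,\dots,M\Big\}.
\]
\item Output $U=(C_a\times C_b)\cup(C_b\times C_a)$, in the original coordinates.
\end{enumerate}

\noindent{\bf End of Algorithm}

\medskip
Let $A$ be the one of $P_1,P_2$ that contains $x_1$, and let $B$ be the other. Both are determined by $x_1$, and $\Delta(A)+\Delta(B)=\OPT$ always holds.

\begin{lemma}\label{first-lemma}
$\E\,\err(C_a,A)\le\OPT/M$.
\end{lemma}

\begin{proof}
Let $K_t$ be the number of indices $i$ with $x_i\in P_t$, and give each of these indices the weight $w_i=\Delta(P_t)/K_t$. The weights are identically distributed by symmetry, and their sum is at most $\OPT$. Hence $\E w_1\le\OPT/M$.

Now condition on which cluster contains each $x_i$. The samples in $A$ are then independent and uniform in $A$, and their average belongs to $C_a$. By~\eqref{uniform-eqn}, the conditional expectation of $\err(C_a,A)$ is at most $w_1$.
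\end{proof}

\begin{lemma}\label{second-lemma}
Fix $x_1$, and let $R=f_2(x_1,A)+\Delta(B)$. Over the choice of $y_1,\dots,y_M$,
\[
\E\,\err(C_b,B)\le 8R/M.
\]
\end{lemma}

\begin{proof}
We use the coordinates in which $x_1=0$, and write $m=c(B)$. The choice $I=\emptyset$ shows that $0\in C_b$, so we may assume $m\ne0$. Scaling $P$ by $\lambda>0$ keeps the sampling probabilities, scales $C_b$ by $\lambda$, and multiplies both sides of the claim by $\lambda^2$. So we may assume $\|m\|=1$. Then $F=R+|B|$ by~\eqref{centroid-eqn}. Put
\[
\theta=|B|/F\in(0,1],\qquad j=\lceil M\theta\rceil\in\{1,\dots,M\}.
\]

Let $X_i=y_i^*$ if $y_i\in B$, and $X_i=0$ otherwise. Then
\[
\E X_i=\sum_{p\in B}\frac{\|p\|^2}{F}\,p^*=\frac1F\sum_{p\in B}p=\theta m,
\qquad
\E\|X_i\|^2=\sum_{p\in B}\frac{\|p\|^2\|p^*\|^2}{F}\le\theta.
\]
So $X_i$ has variance at most $\theta(1-\theta)$. For $V=X_1+\dots+X_M$, equation~\eqref{variance-eqn} gives
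\begin{equation}
\E\|V-jm\|^2\le M\theta(1-\theta)+(j-M\theta)^2\le2j(1-\theta).\label{round-ineqn}
\end{equation}
The last step uses $M\theta\le j$ for the first term. For the second term, $0\le j-M\theta<1$ and $j\le M$ give $(j-M\theta)^2\le j-M\theta\le j-j\theta$.

The set $C_b$ contains $0$, and the choice $I=\{i:y_i\in B\}$ shows that it contains $jV^*=(V/j)^*$. By Lemma~\ref{inversion-lemma} with $v=V/j$, and then~\eqref{round-ineqn},
\[
\E\,\err(C_b,B)\le\frac{4|B|}{j^2}\,\E\|V-jm\|^2
\le\frac{8|B|(1-\theta)}{j}
\le\frac{8|B|(1-\theta)}{M\theta}=\frac{8R}{M}.\qedhere
\]
\end{proof}

\begin{theorem}\label{main-theorem}
For every $\epsilon\in(0,1)$, Invert-2-Means runs in $O(dn+d\,8^{52/\epsilon})$ time and outputs at most $8^{52/\epsilon}$ pairs. With probability at least $2/3$, some pair $(c_1,c_2)\in U$ satisfies
\begin{equation}
f_2(c_1,P_1)+f_2(c_2,P_2)\le(1+\epsilon)\OPT,\label{goal-ineqn}
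\end{equation}
and this pair induces a $(1+\epsilon)$-approximation for constrained 2-means.
\end{theorem}

\begin{proof}
Let $Z=\err(C_a,A)+\err(C_b,B)$. Given $A$, the point $x_1$ is uniform in $A$. So $\E[f_2(x_1,A)\mid A]=2\Delta(A)$, by~\eqref{centroid-eqn} and the case $s=1$ of~\eqref{uniform-eqn}. Hence $\E R\le2\,\OPT$, and Lemmas~\ref{first-lemma} and~\ref{second-lemma} give
\[
\E Z\le\frac{17}{M}\,\OPT\le\frac{\epsilon}{3}\,\OPT.
\]
By Markov's inequality, $Z\le\epsilon\,\OPT$ with probability at least $2/3$. (If $\OPT=0$, then $Z=0$ almost surely.) Since $U$ contains both orders of each pair, \eqref{centroid-eqn} shows that the left side of~\eqref{goal-ineqn} equals $\OPT+Z$ for some pair in $U$. This proves~\eqref{goal-ineqn}. A partition $(Q_1,Q_2)$ induced by that pair has cost
\[
\Delta(Q_1)+\Delta(Q_2)\le f_2(c_1,Q_1)+f_2(c_2,Q_2)\le f_2(c_1,P_1)+f_2(c_2,P_2)\le(1+\epsilon)\OPT.
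\]

The numbers $\|p\|^2$ and their prefix sums take $O(dn)$ time. Drawing the samples by binary search takes $O(M\log n)$ time, which is $O(M^2+n)$. We have $|C_a|\le2^M$ and $|C_b|\le M2^M$, so $U$ has at most $2M4^M$ pairs and is built in $O(dM4^M)$ time. Finally, $2M4^M\le8^M\le8^{52/\epsilon}$.
\end{proof}

\begin{corollary}[Feng and Fu~\cite{FF}]
In $O(dn+d(1/\epsilon)^{O(1/\epsilon)}\log n)$ time one can compute a list of center pairs that, with probability at least $2/3$, contains a pair inducing a $(1+\epsilon)$-approximation for constrained 2-means.
\end{corollary}

The explicit form in~\cite[Theorem 28]{FF} follows as well. Its time bound is $O(dn+d(a/\epsilon^2)^{b/\epsilon}\log n)$ for certain constants $a,b>100$, and $8^{52/\epsilon}\le(a/\epsilon^2)^{b/\epsilon}$ for all $\epsilon\in(0,1)$.

\end{document}
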